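# NEAREST-CURVE CROSS-VALIDATION FOR THE LOCAL LINEAR CONDITIONAL DISTRIBUTION ESTIMATOR IN FUNCTIONAL DATA: LOWER BOUNDS AND LIMIT LAWS

Claude

*Autonomous unpublished manuscript*

The bandwidths of functional local linear estimators are often chosen by minimizing one prediction error, at the sample curve nearest to the target. We study this rule when it searches between $k_n$ and $N_n=o(n)$ neighbours. The data are i.i.d., distances have no ties, the conditional distribution is Hölder continuous, and the weights satisfy a local moment condition. The dimension is arbitrary. If $k_n\to\infty$, the worst-case rate of the rule is that of the *worst* bandwidths offered to it. If $k_n$ is bounded and the response bandwidths vanish, the rule is inconsistent in every model with bounded Fisher information and positive density at the predicted quantile. For the uniform kernel, $1\ll k_n\ll N_n$ and negligible bias, the selected number of neighbours obeys an arcsine law. In that case we also find the limit law of the quantile estimator, in finite dimension and, for $k_n\le n^{1-\epsilon}$, for Brownian curves.

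*Keywords:* functional data, local linear estimator, conditional quantile, cross-validation, lower bound, arcsine law

*Classification:* 62G08, 62G20

## 1. INTRODUCTION

Local linear smoothing with a functional covariate and one locating function was introduced by Barrientos-Marin et al. [1]. Hebchi and Chouaf [8] apply it to the conditional distribution function and its quantiles. For deterministic bandwidths they state a uniform rate with three terms: a bias in the covariate, a bias in the response, and a stochastic term involving entropy. Their numerical work uses data-driven bandwidths instead. Following Ferraty and Vieu [7], they find the sample curve nearest to the target and take the bandwidths that best predict its response (criterion (5) of [8]). We ask how far their rate extends to this choice.

Two kinds of results are known for data-driven bandwidths. Bounds that are uniform in the bandwidth (Einmahl and Mason [6]; Kara et al. [9] for functional nearest neighbours) cover any selector, but evaluate each term at the unfavourable end of the search range. Optimality results are sharper, but concern other rules. Rachdi and Vieu [12] and Benhenni et al. [2] average a growing number of prediction errors, while Chagny and Roche [5] compare estimators with one another. Yang [15] shows that the size of the validation sample matters when two procedures are compared. To our knowledge, the rate of the one-curve rule has not been determined.

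We prove that, for this rule, the bound at the unfavourable end cannot be improved. Under the assumptions of Section 3, each of the three terms is attained at its worst value over the search range. Thus, in finite dimension, the rule reaches the optimal rate only when every candidate already has that rate. It is easy to see that the rule overfits at the validation curve. The difficulty is to pass to the target, because in infinite dimension the two curves may have almost no neighbours in common. We prove that this happens for a class of Gaussian curves, and that it halves the second moment of the limit law.

Section 2 defines the rule and Section 3 lists the assumptions. The lower bounds are in Section 4, the results on quantiles in Section 5, and two examples in Section 6. Proofs are in the Appendix.

## 2. THE MODEL

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a separable semi-metric space. Write $\mu$ for the law of $X$, $B(u,h)$ for the open ball, and $\phi_u(h)=\mu(B(u,h))$. Let $F^u$ be the distribution function of $Y$ given $X=u$, and $t(u)$ its quantile of a fixed order $\theta\in(0,1)$. For functions of $y$, $\|\cdot\|$ is the supremum norm.

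Given a centre $u$, relabel the sample so that $R_i=d(u,X_i)$ increases. As in Section 6.1 of [8], we index the bandwidth by a number of neighbours, setting $h_k(u)=R_{k+1}$. For a kernel $K$, a locating function $\beta$ and $i\le k$, put

$$K_i=K(R_i/h_k(u)),\qquad p_i=K_i\Big/\sum_{j\le k}K_j,\qquad \beta_i=\beta(X_i,u).$$

With $\bar\beta=\sum p_i\beta_i$, $v=\sum p_i(\beta_i-\bar\beta)^2$ and $0/0=0$, the local linear weights are

$$w_i=p_i\{1-\bar\beta(\beta_i-\bar\beta)/v\}.$$

They sum to one. The estimators are

$$\hat F^u_{k,g}(y)=\sum_{i\le k}w_iH_g(y-Y_i),\qquad \hat t^u_{k,g}=\inf\{y:\hat F^u_{k,g}(y)\ge\theta\},\tag{1}$$

where $H_g=H(\cdot/g)$ and $H_0=\mathbb 1_{[0,\infty)}$. This is the local least squares estimator of [8], whose formula (2) should carry the response index $j$. Taking $\beta\equiv0$ gives the Nadaraya–Watson estimator.

Fix a target $x$, and let $(X_*,Y_*)$ be the observation whose curve is nearest to $x$. A superscript $*$ denotes a quantity computed at the centre $X_*$ from the other $n-1$ observations. The search range is

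$$\Lambda_n=\{k_n,\dots,N_n\}\times\mathcal G_n,$$

where $\mathcal G_n\subset[0,1]$ is finite with largest element $G_n$. The *nearest-curve rule* is

$$(\hat k,\hat g)=\arg\min_{(k,g)\in\Lambda_n}\Psi(Y_*-\hat t^*_{k,g}),\qquad \hat F^x=\hat F^x_{\hat k,\hat g},\qquad \hat t(x)=\hat t^x_{\hat k,\hat g}.\tag{2}$$

Ties are broken lexicographically. The loss $\Psi$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. This covers the absolute error used in [8], the squared error and the check loss.

## 3. ASSUMPTIONS

Let $S_{\mathcal F}$ be a subset of the support of $\mu$, and fix $x\in S_{\mathcal F}$. Write $\mathbb E_{u,h}$ for expectation given $X\in B(u,h)$. Inside it, $d$, $K$ and $\beta$ stand for $d(u,X)$, $K(d(u,X)/h)$ and $\beta(X,u)$.

**(A1)** For every $u$, the law of $d(u,X)$ has no atoms.

**(A2)** $K:[0,1)\to(0,1]$ is nonincreasing. $H$ is the continuous distribution function of a symmetric law on $[-1,1]$.

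**(A3)** There are $c_0,h_0\in(0,1)$ such that one of the following holds, uniformly over $h\le h_0$ and over points $u$ of the support within $h_0$ of $S_{\mathcal F}$:

- (a) $|\beta|\le d$, $\ \mathbb E_{u,h}[K\beta^2]\ge c_0h^2$, and $\mathbb E_{u,h}[K\beta]=o(h)$;
- (b) $\beta\equiv0$ and $\mathbb E_{u,h}[K]\ge c_0$.

We write **(A3′)** when also $\mathbb E_{u,h}[Kd^2]\ge c_0h^2$. This is automatic in case (a).

**(A4)** $1\le k_n\le N_n$, $N_n\to\infty$ and $N_n/n\to0$.

**(A5)** For some $b\in(0,1]$, $L,\kappa>0$ and all $u,u',y,y'$,

$$|F^u(y)-F^{u'}(y')|\le L\{d(u,u')^b+|y-y'|\},$$

and $|F^x(y)-\theta|\ge\kappa|y-t(x)|$ whenever $|y-t(x)|\le\kappa$.

**(A6)** The conditional densities satisfy $\int\big(\sqrt{f^u(y-s)}-\sqrt{f^u(y)}\big)^2\,dy\le L^2s^2$ for all $u,s$.

Condition (A3)(a) is the counterpart of (H6) and the first half of (H3) in [8]. Rescaling $\beta$ does not change the weights. Condition (A3)(b) holds for every $\mu$ if $\beta\equiv 0$ and $\inf K>0$. The first part of (A5) corresponds to (H2) of [8] with $b_2=1$. Condition (A6) bounds the Fisher information for location, and holds for additive Gaussian noise.

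## 4. ASYMPTOTIC RESULTS

Put $F*H_g(y)=\int F(y-gz)\,dH(z)$. The largest radius and the largest bias in the search range are measured by

$$\bar h_n=\bar h_n(x)=\inf\{h:\phi_x(h)\ge2N_n/n\},\qquad \Delta_n=\sup_{u\in B(x,3\bar h_n)}\ \max_{g\in\mathcal G_n}\|F^u*H_g-F^x\|.$$

Then $\bar h_n\to0$, and (A5) gives $\Delta_n\le 3L(\bar h_n^b+G_n)$. Our first result holds in each individual model.

**Theorem 4.1.** Assume (A1)–(A6), $G_n\to0$ and $\sqrt{k_n}\,\Delta_n\to0$. Then $\hat k=O_P(k_n)$ and

$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \mathbb P\big(\|\hat F^x-F^x\|\ge c\,k_n^{-1/2}\big)=1.$$

In particular, if $k_n$ is bounded, the condition on $\Delta_n$ is automatic and the error is bounded away from zero in probability.

When $N_n/k_n\to\infty$, the fixed candidate $(N_n,G_n)$ has error $o_P(k_n^{-1/2})$ under the same assumptions, by Lemma 4.5 below. So the loss is due to the selection. The next result removes the restriction on the bias.

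**Theorem 4.2.** Assume (A1), (A2), (A3′), (A4) and $k_n\to\infty$. Fix $b\in(0,1]$ and put

$$r_n=\bar h_n^{\,b}+G_n+k_n^{-1/2}.$$

(i) In every model satisfying (A5), $\max_{\Lambda_n}\|\hat F^x_{k,g}-F^x\|=O_P(r_n)$.

(ii) There are three models $\mathbb P_1,\mathbb P_2,\mathbb P_3$ with covariate law $\mu$, satisfying (A5) and not depending on $n$ or $\Lambda_n$, such that for some $c>0$

$$\liminf_{n\to\infty}\ \max_{j\le3}\ \mathbb P_j\big(\|\hat F^x-F^x\|\ge c\,r_n\big)\ge\tfrac13 .$$

Here $G_n=1$ is allowed. Hence searching for the response bandwidth over $[0,1]$, as in [8], can destroy consistency even if the number of neighbours is fixed at its best value. The uniform error also contains an entropy term.

**Theorem 4.3.** In the setting of Theorem 4.2, suppose that $h_n^+=\sup_{u\in S_{\mathcal F}}\bar h_n(u)\to0$. Suppose that $S_{\mathcal F}$ contains $M_n$ points at mutual distances greater than $6h_n^+$, where $M_n\to\infty$ and $\ln M_n=o(k_n)$. Then for some $c>0$

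$$\liminf_{n\to\infty}\ \max_{j\le3}\ \mathbb P_j\bigg(\sup_{u\in S_{\mathcal F}}\|\hat F^u-F^u\|\ge c\Big\{\bar h_n^{\,b}+G_n+\sqrt{\tfrac{\ln M_n}{k_n}}\Big\}\bigg)\ge\tfrac13 .$$

The proofs start from two deterministic facts. By the shape of $\Psi$, every $(k,g)\in\Lambda_n$ satisfies

$$\hat t^*_{k,g}\le Y_*\ \Rightarrow\ \hat t^*_{\hat k,\hat g}\ge\hat t^*_{k,g},\qquad\quad \hat t^*_{k,g}\ge Y_*\ \Rightarrow\ \hat t^*_{\hat k,\hat g}\le\hat t^*_{k,g}.\tag{3}$$

By (A5), any pair $(\hat F,\hat t)$ of the form (1) and any $0<\delta\le\kappa$ satisfy

$$\|\hat F-F^x\|<\kappa\delta\ \Rightarrow\ |\hat t-t(x)|\le\delta.\tag{4}$$

We combine these with four lemmas.

**Lemma 4.4.** Assume (A1)–(A4). Let $l_n\to\infty$, $l_n\le N_n$ and $\eta\in(0,\frac12]$. There are events $\Omega_n$, depending only on the curves, with $\mathbb P(\Omega_n)\to1$, on which the following holds at both centres $x,X_*$ and for all $l_n\le k\le N_n+1$. The curves used lie in $B(x,3\bar h_n)$, and

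$$\sum_{i\le k}K_i\ge \frac{c_0k}2,\qquad w_i=p_i\Big(1+e_k+e_k'\frac{\beta_i}{h_k}\Big)\quad\text{with } |e_k|+|e_k'|\le\eta.$$

In particular, $p_i/2\le w_i\le3/(c_0k)$. Under (A3′) we also have $\sum p_iR_i^2\ge c_0h_k^2/2$. If $h_n^+\to0$, then $\mathbb P(\Omega_n)\to1$ uniformly in $x\in S_{\mathcal F}$.

**Lemma 4.5.** Fix curves in $\Omega_n$, and let the responses be independent with arbitrary distribution functions $F_i$. At both centres,

$$\mathbb E\max_{l_n\le k\le N_n}\ \max_{g\in\mathcal G_n}\Big\|\hat F^u_{k,g}-\sum_{i\le k}w_i\,F_i*H_g\Big\|\le C\,l_n^{-1/2},$$

where $C$ depends only on $c_0$.

**Lemma 4.6.** Under (A1)–(A5), if $G_n\to0$ and $\sqrt{k_n}\Delta_n\to0$, then $\hat k=O_P(k_n)$.

**Lemma 4.7.** Under (A1), (A2) and (A6), for all $l\ge k_n$ and $\epsilon>0$,

$$\mathbb P\big(\hat k\le l,\ |\hat t(x)-t(x)|\le\epsilon\big)\le(1+5L)\big(\epsilon\sqrt l\big)^{1/2}.$$

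## 5. APPLICATION: CONDITIONAL QUANTILE ESTIMATION

The rule does no better for the quantile on which it is tuned.

**Corollary 5.1.** The lower bounds of Theorems 4.1–4.3 hold, under the same assumptions, with $|\hat t(u)-t(u)|$ in place of $\|\hat F^u-F^u\|$. The upper bound of Theorem 4.2(i) also holds for the quantile if $G_n\to0$.

For the uniform kernel we can identify the limits. Let $I_k(x)$ and $I_k(X_*)$ be the sets of the $k$ observations used at the two centres, and define their *overlap* by

$$O_k=|I_k(x)\cap I_k(X_*)|/k.$$

Let $A,\mathcal N,\varsigma$ be independent. Here $A$ has the arcsine density $1/(\pi\sqrt{a(1-a)})$ on $(0,1)$, $\mathcal N$ is standard normal, and $\mathbb P(\varsigma=1)=1-\theta$, $\mathbb P(\varsigma=-1)=\theta$.

**Theorem 5.2.** Assume (A1)–(A5), $K\equiv1$, $k_n\to\infty$, $N_n/k_n\to\infty$, $G_n\to0$ and $\sqrt{k_n}\Delta_n\to0$. Let $F^x$ have derivative $f$ at $t(x)$, and put $\sigma=\sqrt{\theta(1-\theta)}/f$. Then

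$$k_n/\hat k\ \xrightarrow{\ d\ }\ A .$$

(i) If $O_{\lfloor sk_n\rfloor}\to1$ in probability for each $s\ge1$, then $\sqrt{k_n}\,(\hat t(x)-t(x))\xrightarrow{d}\sigma\varsigma|\mathcal N|$.

(ii) If $O_{\lfloor sk_n\rfloor}\to0$ in probability for each $s\ge1$, then $\sqrt{k_n}\,(\hat t(x)-t(x))\xrightarrow{d}\sigma\sqrt A\,\mathcal N$.

For the median, the limit in (i) is $N(0,\sigma^2)$. This is exactly the limit obtained by always using the noisiest candidate, $k=k_n$. The limit in (ii) is not normal and has second moment $\sigma^2/2$.

## 6. EXAMPLES

### 6.1. Finitely many principal components

Let $d(u,u')=|\Pi u-\Pi u'|$, where $\Pi$ is a fixed projection onto $\mathbb R^p$. Suppose that $\Pi X$ has a density, continuous and positive near the compact set $\Pi S_{\mathcal F}$. Take $\beta(u',u)=\langle\vartheta,\Pi u'-\Pi u\rangle$ with $|\vartheta|=1$. This is the construction of Section 6.1 of [8], with the components regarded as fixed.

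On small balls the law is nearly uniform, so (A1) and (A3)(a) hold for every kernel in (A2), including the quadratic one. Thus

$$r_n\asymp(N_n/n)^{b/p}+G_n+k_n^{-1/2}.$$

This is of the optimal order $n^{-b/(2b+p)}$ (Stone [13]) only if $k_n\asymp N_n\asymp n^{2b/(2b+p)}$. The next proposition places the example in case (i) of Theorem 5.2.

**Proposition 6.1.** Assume (A1), and let $\phi_x$ be regularly varying at $0$ with index $p>0$. If $k\to\infty$ and $k/n\to0$, then $O_k\to1$ in probability.

### 6.2. Gaussian curves

Let $X$ be centred Gaussian in an infinite-dimensional separable Hilbert space, with injective covariance and eigenvectors $\mathbf e_1,\mathbf e_2,\dots$ Let $d$ be the norm distance, $S_{\mathcal F}$ bounded and $\inf K>0$. Take $\beta\equiv0$ or $\beta(u',u)=d(u',u)\operatorname{sign}\langle\mathbf e_1,u'-u\rangle$.

Given $X\in B(u,h)$ and the other coordinates, $\langle\mathbf e_1,X-u\rangle$ has density proportional to $1+O(h)$ on a symmetric interval. Hence $\mathbb E_{u,h}[K\beta]=O(h^2)$ and $\mathbb E_{u,h}[d^2]\ge(\frac13+o(1))h^2$. So (A3′) holds, and (A1) holds because this coordinate has a density.

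**Proposition 6.2.** In this setting, suppose that $-\ln\phi_x(h)\asymp h^{-\gamma}$ as $h\to0$, for some $\gamma>0$. If $k\to\infty$ and $k=O(n^{1-\epsilon})$ for some $\epsilon>0$, then $O_k\to0$ in probability.

This gives case (ii) of Theorem 5.2. It applies with $\gamma=2$ to Brownian motion in $L^2[0,1]$ and any $x$ in its Cameron–Martin space (see [10]).

## 7. APPENDIX

Write $t=t(x)$, $\rho=d(x,X_*)$ and, unless stated otherwise, $F_i=F^{X_i}$. The letters $c,C$ denote positive constants. Moving the centre from $x$ to $X_*$ changes each distance by at most $\rho$, so

$$|h_k(X_*)-h_{k+1}(x)|\le\rho\le h_k(x).\tag{5}$$

**Proof of Lemma 4.4.** The number of curves in $B(x,\bar h_n)$ is binomial with mean $2N_n$. So $h_{N_n+2}(x)<\bar h_n$ with probability tending to one. By (5), all radii are then below $2\bar h_n$, and all curves used lie in $B(x,3\bar h_n)$.

Consider a deterministic centre $u$ in the support. Given $h_k(u)=h$, its $k$ neighbours, in random order, are i.i.d. with law $\mu(\cdot\mid B(u,h))$. Fix $\delta>0$. Call $u$ *bad* if, for some $k\ge l_n$, the average over $i\le k$ of one of

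$$K_i,\qquad K_i\beta_i/h,\qquad K_i\beta_i^2/h^2,\qquad K_iR_i^2/h^2$$

differs from its conditional mean by more than $\delta$. By Hoeffding's inequality, this has probability at most $\pi_n=8\sum_{k\ge l_n}e^{-k\delta^2/2}$.

The variables $\phi_x(d(x,X_i))$ are uniform. Therefore

$$\mathbb P(X_*\text{ bad})\le\mathbb P(n\phi_x(\rho)>l_n)+\sum_i\mathbb P\big(n\phi_x(d(x,X_i))\le l_n,\ X_i\text{ bad for the other curves}\big)\le e^{-l_n}+l_n\pi_n\to0.$$

At a centre that is not bad, for small $\delta$ and large $n$, (A3) gives $\sum K_i\ge c_0k/2$. In case (a) it also gives $|\bar\beta|\le4\delta h_k/c_0$ and $v\ge c_0h_k^2/4$. Take $e_k=\bar\beta^2/v$, $e_k'=-h_k\bar\beta/v$, and $\delta$ small in terms of $\eta$. In case (b) take $e_k=e_k'=0$. The bound under (A3′) follows from $\sum p_iR_i^2\ge k^{-1}\sum K_iR_i^2$. None of the probability bounds depends on $x$. □

**Proof of Lemma 4.5.** Put $\xi_i(y)=\mathbb 1\{Y_i\le y\}-F_i(y)$, $Z_j=\sum_{i\le j}\xi_i$ and $Z_j'=\sum_{i\le j}(\beta_i/R_i)\xi_i$. Symmetrize with independent signs [14], order the responses, and apply Doob's inequality to the signs. This gives $\mathbb E\|Z_m\|^2\le16m$. Since $\|Z_j\|$ is a submartingale,

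$$\mathbb E\max_{j\le m}\|Z_j\|^2\le64m.\tag{6}$$

The same holds for $Z'_j$, because $|\beta_i|\le R_i$.

The sequences $K_i$ and $K_iR_i/h_k$ lie in $[0,1]$ and have total variation at most $2$. Summation by parts gives

$$\Big\|\sum_{i\le k}p_i\xi_i\Big\|\le\frac Ck\max_{j\le k}\|Z_j\|,\qquad \Big\|\sum_{i\le k}(w_i-p_i)\xi_i\Big\|\le\frac{C\eta}k\max_{j\le k}\big(\|Z_j\|+\|Z_j'\|\big).\tag{7}$$

By (6), the block $2^jl_n\le k<2^{j+1}l_n$ contributes at most $C(2^jl_n)^{-1/2}$ in expectation. Sum over $j\ge0$. Convolution with $H_g$ does not increase the norm. □

**Proof of Lemma 4.6.** It suffices to show that $\mathbb P(\hat k\ge l_n)\to0$ whenever $l_n/k_n\to\infty$. Decreasing $l_n$ if needed, we may assume $\sqrt{l_n}\Delta_n\to0$. We may also assume $l_n\le N_n$. By Lemma 4.5, the nonnegativity of the weights and (4),

$$\max_{l_n\le k\le N_n,\ g}|\hat t^*_{k,g}-t|=O_P(l_n^{-1/2}).\tag{8}$$

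Fix an integer $J$ and take $g=G_n$. Put

$$m_j=\lceil k_n(l_n/k_n)^{j/(J+1)}\rceil\quad(1\le j\le J),\qquad\delta_n=(m_Jl_n)^{-1/4}.$$

Then $m_1\to\infty$, $m_{j+1}/m_j\to\infty$ and $l_n^{-1/2}\ll\delta_n\ll m_J^{-1/2}$.

Condition on curves in the event of Lemma 4.4 with lower index $m_1$, and consider $V_j=\hat F^*_{m_j,g}(t+\delta_n)$. Its mean is $\theta+O(\Delta_n+\delta_n)=\theta+o(m_j^{-1/2})$. The independent variables $H_g(t+\delta_n-Y_i)$ have variances tending uniformly to $\theta(1-\theta)$. The weights are nonnegative, sum to one and are at most $C/m_j$. Hence

$$\operatorname{var}V_j\asymp1/m_j,\qquad 0\le\operatorname{cov}(V_j,V_{j'})\le C/m_{j'}\quad(j<j').$$

By Lyapunov's theorem, the variables $(V_j-\theta)/\sqrt{\operatorname{var}V_j}$ converge jointly to independent standard normals.

Since $\hat F^*_{m_j,g}$ is nondecreasing, $V_j<\theta$ implies $\hat t^*_{m_j,g}\ge t+\delta_n$. So some $j$ has this property with probability $1-2^{-J}-o(1)$. The same argument at $t-\delta_n$ gives, with the same probability, some $j$ with $\hat t^*_{m_j,g}\le t-\delta_n$.

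These $J$ candidates converge to $t$ in probability, by Lemma 4.5, while $Y_*$ has a density bounded by $L$. So, with probability tending to one, $Y_*$ is above all of them or below all of them. By (3), $|\hat t^*_{\hat k,\hat g}-t|\ge\delta_n$ with probability at least $1-2^{1-J}-o(1)$. Comparison with (8) yields $\limsup\mathbb P(\hat k\ge l_n)\le2^{1-J}$. Let $J\to\infty$. □

**Proof of Lemma 4.7.** We use the classical shift argument for equivariant estimators. Condition on the curves. Let $\tilde t$ be the output of (2) when the search is restricted to $k\le l$. It equals $\hat t(x)$ on $\{\hat k\le l\}$, and it depends on at most $2l$ responses, including $Y_*$.

Adding $s$ to these responses leaves every residual in (2) unchanged, and so adds $s$ to $\tilde t$. By (A6) and subadditivity of the squared Hellinger distance, it changes their joint law by at most $L|s|\sqrt{2l}$ in total variation.

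The events $\{|\tilde t+3j\epsilon-t|\le\epsilon\}$, $0\le j<J$, are disjoint, so one has probability at most $1/J$. Hence

$$\mathbb P(|\tilde t-t|\le\epsilon)\le1/J+3(J-1)L\epsilon\sqrt{2l}.$$

Take $J=\lceil(\epsilon\sqrt l)^{-1/2}\rceil$. □

In the next three proofs we establish the lower bounds for the quantile. By (4), they imply those for the distribution function.

**Proof of Theorem 4.1.** By Lemma 4.7, for every integer $T\ge1$,

$$\mathbb P\big(|\hat t(x)-t|\le ck_n^{-1/2}\big)\le\mathbb P(\hat k>Tk_n)+(1+5L)(c\sqrt T)^{1/2}.$$

Let $n\to\infty$, then $c\to0$, then $T\to\infty$, and use Lemma 4.6. □

**Proof of Theorem 4.2.** Part (i) follows from Lemmas 4.4 and 4.5 with $l_n=k_n$, and from $\Delta_n\le3L(\bar h_n^b+G_n)$.

For (ii) we take $\theta\le1/2$. The other case is its mirror image. Let $\varepsilon$ be standard normal and independent of $X$, with distribution function $\Phi$. The models are:

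- $\mathbb P_1$: $Y=\varepsilon$.
- $\mathbb P_2$: $Y$ is independent of $X$, with a Lipschitz distribution function $F$ equal to $\theta+\frac\theta{10}\min(y,2y)$ on $[-3,3]$.
- $\mathbb P_3$: $Y=d(x,X)^b+\varepsilon$.

All three satisfy (A5). It suffices to show that every subsequence has a further subsequence along which $\liminf\mathbb P_j(|\hat t(x)-t|\ge cr_n)\ge0.4$ for some $j$ and $c>0$. We may therefore assume that one of three cases holds.

*Case 1: $r_n=O(k_n^{-1/2})$.* Under $\mathbb P_1$, the symmetry of $H$ gives $\Delta_n=O(G_n^2)=o(k_n^{-1/2})$. The proof of Theorem 4.1 applies.

*Case 2: $r_n=O(G_n)$ and $\sqrt{k_n}G_n\to\infty$.* Use $\mathbb P_2$, for which $t=0$. The increasing function $y\mapsto\int\min(y-z,2(y-z))\,dH(z)$ is negative at $0$ and positive at $1$. Let $\tau\in(0,1)$ be its root. By homogeneity, $F*H_g(\tau g)=\theta$ for all $g\le1$. Also, $F*H_g$ has slope at least $\theta/10$ on $[-2,2]$. Lemma 4.5 therefore gives, at both centres,

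$$\max_{\Lambda_n}|\hat t^u_{k,g}-\tau g|=O_P(k_n^{-1/2})=o_P(G_n).$$

The event $\{Y_*>1\}$ has probability $1-1.1\,\theta\ge0.45$. On it, (3) with $g=G_n$ gives $\hat g\ge G_n-o_P(G_n)$. Hence $\hat t(x)\ge\tau G_n-o_P(G_n)$.

*Case 3: $G_n+k_n^{-1/2}=o(\bar h_n^b)$.* We first record an expansion. Suppose that $Y_i=a_i+\varepsilon_i$, where the $a_i$ depend only on the curves and $|a_i|\le a\to0$ for the observations used. On $\Omega_n$, Taylor's formula gives

$$\Big\|\sum w_iF_i*H_g-\Phi\Big(\cdot-\sum w_ia_i\Big)\Big\|\le C(a^2+g^2).$$

So, if $G_n\to0$, Lemma 4.5 gives, uniformly on $\Lambda_n$ and at both centres,

$$\hat t^u_{k,g}=\Phi^{-1}(\theta)+\sum_{i\le k}w_ia_i+O_P\big(k_n^{-1/2}+a^2+G_n^2\big).\tag{9}$$

Under $\mathbb P_3$ this reads $\hat t^u_{k,g}-t=m_k^u+o_P(\bar h_n^b)$, where $m^u_k=\sum w_i\,d(x,X_i)^b$.

By Lemma 4.4, at either centre,

$$\sum w_iR_i^b\ge\tfrac12h_k^{b-2}\sum p_iR_i^2\ge\tfrac{c_0}4h_k^b.$$

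Together with (5) and the subadditivity of $s\mapsto s^b$, this yields

$$m_k^x\ge\tfrac{c_0}4h_k(x)^b,\qquad m^*_k\le3h_{k+1}(x)^b,\qquad m^*_{N_n}\ge\tfrac{c_0}4h_{N_n+1}(x)^b-2\rho^b.\tag{10}$$

With probability tending to $1-\theta\ge\frac12$, we have $Y_*\ge\hat t^*_{N_n,G_n}$. On this event, (3) and (10) give

$$5h_{\hat k+1}(x)^b\ge\tfrac{c_0}4h_{N_n+1}(x)^b-o_P(\bar h_n^b).\tag{11}$$

Two comparisons of radii remain. First, Lemma 4.4 at index $\hat k+1$ gives $h_{\hat k}(x)^2\ge c_0h_{\hat k+1}(x)^2/2$. Second, (A3′) implies $\phi_x(h\sqrt{c_0/2})\le(1-c_0/2)\phi_x(h)$ for $h\le h_0$. Iterating, we find $c>0$ with $\phi_x(c\bar h_n)\le N_n/(2n)$. So $h_{N_n+1}(x)\ge c\bar h_n$ with probability tending to one.

Now (10) and (11) give $\hat t(x)-t\ge c\,\bar h_n^b$, for some $c>0$, with probability at least $\frac12-o(1)$. □

**Proof of Theorem 4.3.** Put $s=\frac12\sqrt{\ln M_n/k_n}$, so that $k_n^{-1/2}\ll s\ll1$. Along subsequences with $s=O(r_n)$, Theorem 4.2 suffices. So assume $r_n=O(s)$ and work under $\mathbb P_1$.

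Apply Lemma 4.4 with $l_n=k_n$ at each of the $M_n$ points. By Markov's inequality, with probability tending to one, its event holds for at least half of them. Condition on such curves. At these points the rule uses disjoint sets of observations, so its errors are independent.

Fix one such point, again called $x$, and let $I=I_{k_n}(x)\cup I_{k_n}(X_*)$. Let $\mathbb Q$ be the law obtained by adding $s$ to the responses in $I$. Then

$$\mathbb E_1(d\mathbb Q/d\mathbb P_1)^2=e^{|I|s^2}\le M_n^{1/2}.$$

Let $w^u_k(I)$ be the total weight given to $I$. Under $\mathbb Q$, (9) gives $\hat t^u_{k,g}=t+s\,w^u_k(I)+o_P(s)$, uniformly also in the point and the curves. Since $p_i$ is nonincreasing in $i$, Lemma 4.4 gives

$$w^*_{k_n}(I)=1,\qquad w_k^*(I)\le\frac{6k_n}{c_0k},\qquad w_k^x(I)\ge\frac{k_n}{2k}.$$

With $\mathbb Q$-probability $1-\theta-o(1)$, $Y_*$ exceeds every candidate and (3) forces $w^*_{\hat k}(I)\ge\frac12$. Then $\hat k\le12k_n/c_0$, so $w^x_{\hat k}(I)\ge c_0/24$. Thus, for large $n$, the event $E=\{\hat t(x)-t\ge c_0s/48\}$ has $\mathbb Q(E)\ge(1-\theta)/2$.

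By the Cauchy–Schwarz inequality, $\mathbb P_1(E)\ge cM_n^{-1/2}$. Among $M_n/2$ independent such events, at least one occurs with probability tending to one. □

**Proof of Corollary 5.1.** The lower bounds were proved above. The upper bound follows from Theorem 4.2(i) and (4). □

**Proof of Theorem 5.2.** The variables $U_i=F_i(Y_i)$ are i.i.d. uniform and independent of the curves. Put $\zeta_i=(\theta-\mathbb 1\{U_i\le\theta\})/\sqrt{\theta(1-\theta)}$, and let $\bar\zeta^u_k$ be their average over $I_k(u)$. We first prove a Bahadur representation, of the kind obtained in [3] for a real covariate. At both centres,

$$\max_{\Lambda_n}|\hat t^u_{k,g}-t-\sigma\bar\zeta^u_k|=o_P(k_n^{-1/2}).\tag{12}$$

Fix $T$. On $k\ge Tk_n$, both $\hat t^u_{k,g}-t$ and $\bar\zeta_k^u$ are uniformly $O_P((Tk_n)^{-1/2})$, with constants free of $T$, by Lemma 4.5 and its proof. So it suffices to treat $k\le Tk_n$.

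Fix $M$ and let $|y-t|\le Mk_n^{-1/2}$. The conditional mean of $\hat F^u_{k,g}(y)$ is $\theta+f\cdot(y-t)+o(k_n^{-1/2})$. By (7), where $\eta$ is arbitrary and $p_i=1/k$, its centred part is $k^{-1}Z_k*H_g(y)+o_P(k_n^{-1/2})$.

This convolution involves only points $y'$ with $|y'-t|\le G_n+Mk_n^{-1/2}$. At these points $|F_i(y')-\theta|\le\delta_n$ for some $\delta_n\to0$. So $\mathbb 1\{Y_i\le y'\}-\mathbb 1\{U_i\le\theta\}$ vanishes unless $|U_i-\theta|\le\delta_n$. Repeat the proof of (6) with the indicator of this last event as a factor. It gives

$$\mathbb E\max_{k\le Tk_n}\sup_{y'}\big|Z_k(y')+k\sqrt{\theta(1-\theta)}\,\bar\zeta_k^u\big|^2\le C\delta_nTk_n.$$

Hence $\hat F^u_{k,g}(y)-\theta=f\cdot(y-t-\sigma\bar\zeta^u_k)+o_P(k_n^{-1/2})$ uniformly. Since $\hat F^u_{k,g}$ is nondecreasing on $\Omega_n$ and $M$ is arbitrary, (12) follows.

Define $W_n^u(a)=\sqrt{k_n}\,\bar\zeta^u_{\lfloor k_n/a\rfloor}$ for $k_n/N_n\le a\le1$, and $W^u_n(a)=0$ for smaller $a\ge0$. If $W$ is a Brownian motion, so is $aW(1/a)$. Donsker's theorem and the above bound for $k\ge Tk_n$ thus show that each $W_n^u$ converges weakly, in the uniform norm, to a Brownian motion on $[0,1]$.

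The sign $\varsigma=\operatorname{sign}(U_*-\theta)$ is independent of $W_n^*$. All candidates converge uniformly to $t$. So, with probability tending to one, $Y_*$ lies beyond all of them on the side $\varsigma$. By (3) and (12), $k_n/\hat k$ maximizes $\varsigma W_n^*$ up to $o_P(1)$.

Brownian motion on $[0,1]$ has an almost surely unique maximizer, which has the arcsine law, and its maximum is distributed as $|\mathcal N|$ [11]. The argmax theorem [14] gives the first assertion. Moreover, by (12),

$$\sqrt{k_n}\,(\hat t(x)-t)=\sigma W^x_n(k_n/\hat k)+o_P(1).$$

In case (i), the conditional variance of $W_n^x(a)-W_n^*(a)$ tends to zero for each $a>0$. By tightness, the difference tends to zero uniformly. The normalized error is therefore $\sigma\varsigma\max(\varsigma W_n^*)+o_P(1)$, which converges to $\sigma\varsigma|\mathcal N|$.

In case (ii), the neighbour sets are nested in $k$, so all conditional covariances between the two processes tend to zero. The term $\zeta_*$ contributes only $O(k_n^{-1/2})$ to $W_n^x$. By the multivariate central limit theorem and tightness, $(\varsigma W_n^*,W_n^x)$ converges to a pair of independent Brownian motions. The second, evaluated at the maximizer of the first, has the law of $\sqrt A\,\mathcal N$. □

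**Proof of Proposition 6.1.** Choose $h$ with $\phi_x(h)=k/n$. For each $a>0$, the ball $B(x,ah)$ contains $(a^p+o_P(1))k$ curves. Hence $\rho=o_P(h)$ and $h_{k+1}(x)=(1+o_P(1))h$. By (5), for each $a>1$, both neighbour sets lie in $B(x,ah)$ with probability tending to one. Thus $O_k\ge2-a^p-o_P(1)$. Let $a\downarrow1$. □

**Proof of Proposition 6.2.** Fix integers $D$ and $J$. Let $\Pi$ be the projection onto the span of $\mathbf e_1,\dots,\mathbf e_D$, let $|\cdot|$ be the Hilbert norm, and put $\nu_h=\mu(\cdot\mid B(x,h))$. The constants $c,C,M$ below do not depend on $D$ or $J$.

*Step 1: the first $D$ coordinates in a small ball.* Let $\psi(r)=\mathbb P(|(\mathrm{Id}-\Pi)(X-x)|<r)$. Gaussian measures are log-concave [4], so $V=-\ln\psi$ is convex. By independence of the coordinates, $\phi_x(r)\le\psi(r)\le C_Dr^{-D}\phi_x(2r)$. Hence $cr^{-\gamma}\le V(r)\le Cr^{-\gamma}$ for small $r$. Comparing slopes with the chords over $[r/2,r]$ and $[r,C'r]$, for a large constant $C'$, gives $|V'(r)|\asymp r^{-\gamma-1}$ for both one-sided derivatives.

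Put $s_h=h^{1+\gamma/2}=o(h)$. It follows that

$$e^{-C|z|^2/s_h^2}\,\mathbb 1\{|z|\le h/2\}\le\frac{\psi(\sqrt{h^2-|z|^2})}{\psi(h)}\le e^{-c|z|^2/s_h^2},\qquad|z|<h.$$

Under $\nu_h$, the density of $\Pi(X-x)$ is proportional to the middle term, up to a factor $1+o(1)$. The integral of the left side is $(1+o(1))(\pi s_h^2/C)^{D/2}$. The right side has integral at most $e^{-cM^2D/2}(2\pi s_h^2/c)^{D/2}$ over $|z|>Ms_h\sqrt D$. Over $|z|<s_h\sqrt D/M$ its integral is at most $(2\pi e s_h^2/M^2)^{D/2}$. So, for a large constant $M$ and all small $h$,

$$\nu_h\big(|\Pi(X-x)|\notin[s_h\sqrt D/M,\ Ms_h\sqrt D]\big)\le2^{-D}.\tag{13}$$

*Step 2: the ball around $x$ lies mostly in a thin slab.* Choose $h,h'$ with $\phi_x(h)=2k/n$ and $\phi_x(h')=D/n$. Both are of order $(\ln n)^{-1/\gamma}$, so $s_h\le Cs_{h'}$ for large $n$. On $B(x,h')$, the law of $X_*$ is at most $n\mu=D\nu_{h'}$. By (13), outside an event of probability at most $e^{-D}+D2^{-D}$,

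$$X_*\in B(x,h')\qquad\text{and}\qquad|\Pi(X_*-x)|\ge s_{h'}\sqrt D/M.$$

Fix such a value $u$ of $X_*$. Put $a=\Pi(u-x)$ and $T=\{z:|\langle z-x,a\rangle|<|a|^2/(2J)\}$. The density in Step 1 is radial up to a factor $1+o(1)$. So (13) and Chebyshev's inequality give

$$\nu_h(T^c)\le2^{-D}+8J^2M^2s_h^2/|a|^2\le2^{-D}+CJ^2/D.$$

*Step 3: the intersection of the two balls.* Choose $r$ with $\phi_u(r)=2k/n$, and let $E=B(x,h)\cap B(u,r)\cap T$. The translates $E+ja/J$, $0\le j<J$, are disjoint. They lie in $B(u,r)$, because for $z\in T$ and $0\le\tau\le1$,

$$|z+\tau a-u|^2-|z-u|^2=2\tau\langle z-x,a\rangle-(2\tau-\tau^2)|a|^2\le0.$$

Each has measure $(1+o(1))\mu(E)$, since only the first $D$ coordinates move and their density is nearly constant near $\Pi x$. Therefore

$$\mu\big(B(x,h)\cap B(u,r)\big)\le\frac{2k}n\Big(\frac{1+o(1)}J+2^{-D}+\frac{CJ^2}D\Big).\tag{14}$$

Given $X_*=u$, the other curves are i.i.d. from $\mu$ conditioned to avoid a set of measure at most $D/n$. With probability tending to one, each of the two balls contains at least $k$ of them, and hence contains its own neighbour set. The expected number of them in the intersection is at most $n(1+o(1))$ times the right side of (14). Thus

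$$\limsup_{n\to\infty}\mathbb E\,O_k\le e^{-D}+D2^{-D}+2\big(1/J+2^{-D}+CJ^2/D\big).$$

Let $D\to\infty$ and then $J\to\infty$. □

## REFERENCES

[1] J. Barrientos-Marin, F. Ferraty, and P. Vieu: Locally modelled regression and functional data. J. Nonparametr. Statist. *22* (2010), 617–632.

[2] K. Benhenni, F. Ferraty, M. Rachdi, and P. Vieu: Local smoothing regression with functional data. Comput. Statist. *22* (2007), 353–369.

[3] P. K. Bhattacharya and A. K. Gangopadhyay: Kernel and nearest-neighbor estimation of a conditional quantile. Ann. Statist. *18* (1990), 1400–1415.

[4] C. Borell: Convex measures on locally convex spaces. Ark. Mat. *12* (1974), 239–252.

[5] G. Chagny and A. Roche: Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. Electron. J. Statist. *8* (2014), 2352–2404.

[6] U. Einmahl and D. M. Mason: Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist. *33* (2005), 1380–1403.

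[7] F. Ferraty and P. Vieu: Nonparametric Functional Data Analysis. Theory and Practice. Springer, New York 2006.

[8] C. Hebchi and A. Chouaf: Local linear estimation of conditional cumulative distribution function in the functional data: uniform consistency with convergence rates. Kybernetika *57* (2021), 819–839.

[9] L.-Z. Kara, A. Laksaci, M. Rachdi, and P. Vieu: Data-driven kNN estimation in nonparametric functional data analysis. J. Multivariate Anal. *153* (2017), 176–188.

[10] W. V. Li and Q.-M. Shao: Gaussian processes: inequalities, small ball probabilities and applications. In: Handbook of Statistics *19*, North-Holland, Amsterdam 2001, pp. 533–597.

[11] P. Mörters and Y. Peres: Brownian Motion. Cambridge University Press, Cambridge 2010.

[12] M. Rachdi and P. Vieu: Nonparametric regression for functional data: automatic smoothing parameter selection. J. Statist. Plann. Inference *137* (2007), 2784–2801.

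[13] C. J. Stone: Optimal rates of convergence for nonparametric estimators. Ann. Statist. *8* (1980), 1348–1360.

[14] A. W. van der Vaart and J. A. Wellner: Weak Convergence and Empirical Processes. Springer, New York 1996.

[15] Y. Yang: Consistency of cross validation for comparing regression procedures. Ann. Statist. *35* (2007), 2450–2473.
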